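\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{application}[definition]{Application}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\B{{\mathbb B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\subseteq}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Optimal rates of metastability for locally relativized Fej\'er monotone sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate of metastability of Kohlenbach and Pinto for locally relativized Fej\'er monotone sequences iterates a certain function as often as a modulus of total boundedness prescribes. We replace this count by a smaller one, which is optimal in every metric space up to a rescaling of the modulus, and we weaken total boundedness to a necessary and sufficient condition. For bounded sequences in $\R^D$ and moduli of power type $q\ge1$, the earlier count is of order $\eps^{-qD}$. We show that for approximately convex sets of approximate solutions the optimal exponent is $\min\{1+(q-1)D,\,q(D+1)/2\}$. For arbitrary sets of approximate solutions, an integral test decides whether the earlier order can be improved. For linear moduli and $D\ge2$ it can, by a power of $\eps$.
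\end{abstract}

\section{Introduction}

Let $(x_n)$ be a sequence in a metric space $(X,d)$ which is meant to approximate a point of a set $F\se X$. Even when $(x_n)$ is Fej\'er monotone, i.e.\ when $d(x_n,p)$ is nonincreasing for each $p\in F$, it need not have a computable rate of convergence. One asks instead for a rate of metastability, which is a bound on $N$ in
\[
\forall k\in\N\ \forall g:\N\to\N\ \exists N\ \forall i,j\in[N,N+g(N)]\left(d(x_i,x_j)\le\frac1{k+1}\right).
\]
Such bounds are obtained by iterating a function built from $g$. Their size is therefore governed by the number of iterations: already for $g(n)=n+1$, each further iteration typically at least doubles the bound.\\

For totally bounded $X$, a general rate was constructed by Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN}. Under a metric regularity assumption, Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLoN} obtained a rate of convergence. Kohlenbach and Pinto \cite[Theorems~4.4 and 3.4]{KP} extended both results to locally relativized Fej\'er monotone sequences, a class which contains Dykstra's algorithm. Later work treats generalized distances \cite{Pischke}, stochastic processes \cite{NPP} and continuous time \cite{FP}, with rates of metastability which again rest on a quantitative form of compactness. In \cite{KLN,KP} the number of iterations is a packing number of $X$. For a ball in $\R^D$, accuracy $\eps=1/(k+1)$ and moduli of power type $q$, it is of order $\eps^{-qD}$. Here $q=1$ for ordinary Fej\'er monotone sequences and $q=2$ for Dykstra's algorithm.\\

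In this paper we improve \cite[Theorem~4.4]{KP} by using its hypothesis at all scales above $\eps$ simultaneously. This forces the points occurring in the proof to form an ordered configuration, which we call a chain. Section~\ref{sec-metric} shows that the maximal length of a chain is the correct number of iterations, with no compactness assumption. Section~\ref{sec-euclid} estimates this length in $\R^D$ without any condition on the approximate solutions. For $q=1$ and $D\ge 2$ the exponent drops below $D$, whereas for $q>1$ the order $\eps^{-qD}$ is attained. Section~\ref{sec-convex} contains our main estimate. If the sets of approximate solutions are approximately convex, as they are for convex feasibility, convex minimization and fixed points of nonexpansive maps, then
\[
O(\eps^{-e})\ \text{ iterations suffice, where }\ e=\min\Big\{1+(q-1)D,\ \frac{q(D+1)}2\Big\},
\]
and no smaller exponent does. The constants depend on $D$. All optimality statements refer to the whole class of sequences with given moduli, not to a particular algorithm.\\

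Chains have several relatives in metric geometry. For linear moduli they are close to the monotone metric spaces of \cite{NZ}, whose porosity in Euclidean space was studied in \cite{HZ}. In the convex case they are a multiscale version of the convexly separated sequences of \cite{AMST}, and for $q=1$ they resemble self-contracted curves \cite{MP,DDDL,DDD}. We indicate below which arguments we borrow.

\section{Stable sequences in metric spaces}\label{sec-metric}

We use the setting of \cite{KP}. A \emph{representation} of the nonempty set $F\se X$ is a sequence $X\supseteq AF_0\supseteq AF_1\supseteq\dots$ with intersection $F$. The property $S(n,k)$ is such that $S(n,k)$ implies $S(n,k')$ for $k'\le k$. An \emph{approximate $F/S$-bound} for $(x_n)$ is a nondecreasing $\Phi:\N\to\N$ with
\[
\forall k\in\N\ \exists n\le\Phi(k)\ \big(x_n\in AF_k\wedge S(n,k)\big).
\]
The functions $G,H:[0,\infty)\to[0,\infty)$ come with $\alpha_G,\beta_H:\N\to\N$ such that
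\[
a\le\frac1{\alpha_G(k)+1}\to G(a)\le\frac1{k+1},\qquad H(a)\le\frac1{\beta_H(k)+1}\to a\le\frac1{k+1}.
\]

\begin{definition}[{\cite[Definition~4.1]{KP}}]\label{def-KP}
$(x_n)$ is uniformly locally $S$-relativized $(G,H)$-Fej\'er monotone w.r.t.\ approximate $F$-points, with moduli $\chi,\rho$, if for all $r,n,m\in\N$ and $p\in AF_{\chi(n,m,r)}$
\[
d(x_n,p)<\frac1{\rho(r)+1}\wedge S(n,\rho(r))\to\forall l\le m\left(H(d(x_{n+l},p))\le G(d(x_n,p))+\frac1{r+1}\right).
\]
\end{definition}

We may assume that $\alpha_G,\beta_H,\rho$ are nondecreasing, and we put
\[
r_k:=2\beta_H(2k+1)+1,\qquad \sigma(k):=\max\{\alpha_G(r_k),\rho(r_k)\}.
\]
It is convenient to absorb $G$ and $H$ into a single modulus. Throughout, $\delta:(0,\infty)\to(0,\infty)$ is nondecreasing, and $x[n,l]:=\{x_n,\dots,x_l\}$.

\begin{definition}\label{def-stable}
Let $\hat\rho:\N\to\N$, and let $\hat\chi:\N^2\to\N$ be nondecreasing in its first argument. $(x_n)$ is \emph{$\delta$-stable} with moduli $\hat\chi,\hat\rho$ if for all $k$ and all $n\le l$
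\[
S(n,\hat\rho(k))\wedge\diam x[n,l]>\frac1{k+1}\ \to\ \dist\big(x_n,AF_{\hat\chi(l,k)}\big)\ge\delta(\diam x[n,l]).
\]
\end{definition}

\begin{lemma}\label{lem-equiv}
\begin{enumerate}
\item[(i)] A sequence as in Definition~\ref{def-KP} is $\delta$-stable with
\[
\delta(t):=\frac1{\sigma(\lfloor1/t\rfloor)+1},\quad\hat\rho(k):=\rho(r_k),\quad\hat\chi(l,k):=\max_{n+m\le l,\ r\le r_k}\chi(n,m,r).
\]
\item[(ii)] A $\delta$-stable sequence satisfies Definition~\ref{def-KP} with $G=H=Id$, $\chi(n,m,r):=\hat\chi(n+m,r)$ and $\rho(r):=\max\{\hat\rho(r),\lceil1/\delta(\frac1{r+1})\rceil\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume $S(n,\hat\rho(k))$ and $t:=\diam x[n,l]>\frac1{k+1}$. Then $j:=\lfloor1/t\rfloor$ satisfies $j\le k$ and $t>\frac1{j+1}$. Suppose that $p\in AF_{\hat\chi(l,k)}$ and $d(x_n,p)<\frac1{\sigma(j)+1}$. Definition~\ref{def-KP} with $r:=r_j$ and $m:=l-n$ gives
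\[
H(d(x_i,p))\le\frac2{r_j+1}=\frac1{\beta_H(2j+1)+1}\qquad(n\le i\le l).
\]
So $d(x_i,p)\le\frac1{2j+2}$ for these $i$ and $t\le\frac1{j+1}$, a contradiction.

(ii) Under the premises of Definition~\ref{def-KP} we have $d(x_n,p)<\delta(\frac1{r+1})$. Hence $\diam x[n,n+m]\le\frac1{r+1}$, and the triangle inequality gives the claim.
\end{proof}

\begin{definition}\label{def-chain}
Let $\mathcal A$ be a family of subsets of $X$. A \emph{$(\delta,\eps)$-chain of length $N$ in $\mathcal A$} consists of members $A_0\supseteq\dots\supseteq A_N$ of $\mathcal A$, points $y_i\in A_i$ $(i\le N)$ and finite sets $E_i\se X$ with $y_i\in E_i$ and $\diam E_i>\eps$ $(i<N)$, such that
\begin{equation}\label{chain}
\dist(y_i,A_j)\ge\delta\big(\diam(E_i\cup\dots\cup E_{j-1})\big)\qquad(0\le i<j\le N).
\end{equation}
The chain is \emph{full} if \eqref{chain} holds even with $E_i\cup\dots\cup E_{j-1}\cup\{y_j\}$ on the right. We write $L(\mathcal A,\delta,\eps)$ for the supremum of the lengths of all $(\delta,\eps)$-chains in $\mathcal A$, and $L(X,\delta,\eps)$ if $\mathcal A$ consists of all subsets of $X$.
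\end{definition}

For $g:\N\to\N$ let $\tilde g(n):=\max\{i+g(i):i\le n\}$.

\begin{theorem}\label{thm-metric}
Let $X$ be any metric space. Let $(x_n)$ be $\delta$-stable with moduli $\hat\chi,\hat\rho$ and let $\Phi$ be an approximate $F/S$-bound. Let $k,\kappa,L\in\N$ satisfy $\kappa\ge\hat\rho(k)$ and
\[
L\ge L\Big(\{AF_j:j\ge\kappa\},\delta,\frac1{k+1}\Big).
\]
Then for all $g:\N\to\N$
\[
\exists N\le\Psi(L)\ \forall i,j\in[N,N+g(N)]\left(d(x_i,x_j)\le\frac1{k+1}\right),
\]
where
\[
\Psi(0):=\Phi(\kappa),\qquad\Psi(i+1):=\Phi\big(\max\{\kappa,\hat\chi(\tilde g(\Psi(i)),k)\}\big).
\]
\end{theorem}

\begin{proof}
The candidates for $N$ are chosen as in \cite{KLN,KP}. Let $\varphi(j)$ be the least $n$ with $x_n\in AF_j\wedge S(n,j)$. Then $\varphi$ is nondecreasing and $\varphi\le\Phi$. Define
\[
k_0:=\kappa,\qquad n_i:=\varphi(k_i),\qquad k_{i+1}:=\max\{\kappa,\hat\chi(\tilde g(n_i),k)\}.
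\]
By induction, $(k_i)$ and $(n_i)$ are nondecreasing and $n_i\le\Psi(i)\le\Psi(i+1)$. Put $A_i:=AF_{k_i}$, $y_i:=x_{n_i}$ and $E_i:=x[n_i,n_i+g(n_i)]$.

Suppose that $\diam E_i>\frac1{k+1}$ for all $i\le L$. Let $i<j\le L+1$ and $l:=\tilde g(n_{j-1})$. Then
\[
E_i\cup\dots\cup E_{j-1}\se x[n_i,l],\qquad A_j\se AF_{\hat\chi(l,k)},\qquad S(n_i,\hat\rho(k)).
\]
Stability yields \eqref{chain}. We have thus found a chain of length $L+1$, which is impossible. So one of $n_0,\dots,n_L$ can be taken as $N$.
\end{proof}

\begin{remark}\label{rem-compare}\rm
Take the moduli from Lemma~\ref{lem-equiv}(i), so that $\delta(t)\ge\frac1{\sigma(k)+1}$ for $t>\frac1{k+1}$.

(a) Let $\gamma$ be a modulus of total boundedness, i.e.\ among any $\gamma(j)+1$ points of $X$ two have distance at most $\frac1{j+1}$. By \eqref{chain} we can take $\kappa=\hat\rho(k)$ and $L=\gamma(\sigma(k)+1)-1$. This is the count of \cite[Theorem~4.4]{KP}.\footnote{The argument of $\gamma$ there is $\sigma(k)$, which corresponds to reading the premise on $d(x_n,p)$ in Definition~\ref{def-KP} with $\le$.} The iterated function is also the same as there if $\chi(n,m,r)$ is a nondecreasing function of $n+m$ and $r$, as it is for Dykstra's algorithm. In general, $\chi$ is first replaced by its least majorant of that form.

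(b) If $\dist(x,F)<\frac1{\sigma(k)+1}$ for all $x\in AF_\kappa$, then we can take $L=0$. The bound no longer depends on $g$ and is a Cauchy rate. So the rate under metric regularity in \cite[Theorem~3.4]{KP} corresponds to the case of zero iterations.
\end{remark}

Both total boundedness and regularity imply condition (c) of the next proposition.

\begin{proposition}
For a representation $(AF_k)$ the following are equivalent.
\begin{enumerate}
\item[(a)] Every sequence which, for some $S,G,H$ and some moduli, satisfies Definition~\ref{def-KP} and has an approximate $F/S$-bound is Cauchy.
\item[(b)] $\forall\eta>0\ \exists\kappa\ \forall j\ge\kappa\ \forall x\in AF_\kappa\ (\dist(x,AF_j)<\eta)$.
\item[(c)] $L(\{AF_j:j\in\N\},\delta,\eps)<\infty$ for all $\delta$ and all $\eps>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (b) and choose $\kappa$ for $\eta:=\delta(\eps)$. By \eqref{chain}, the sets $A_0,\dots,A_{N-1}$ of a chain are distinct and none of them is an $AF_j$ with $j\ge\kappa$. So $N\le\kappa$, which gives (c). By Lemma~\ref{lem-equiv}(i) and Theorem~\ref{thm-metric}, (c) implies (a).

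If (b) fails, there are $\eta>0$, indices $k_0<k_1<\dots$ and points $x_n\in AF_{k_n}$ with $\dist(x_n,AF_{k_{n+1}})\ge\eta$. This sequence is not Cauchy. With $S$ always true, it has the bound $\Phi=Id$ and is stable with $\delta\equiv\eta$, $\hat\rho=0$ and $\hat\chi(l,k):=k_{l+1}$. By Lemma~\ref{lem-equiv}(ii), (a) fails.
\end{proof}

We now prove a converse to Theorem~\ref{thm-metric}.

\begin{proposition}\label{prop-converse}
Suppose that $\mathcal A$ admits a full $(\delta,\eps)$-chain of length $N\ge1$, and let $g\ge3$ be nondecreasing. Then there are a representation by members of $\mathcal A$, a property $S$ and a $\delta$-stable sequence with $\hat\rho=0$, $\hat\chi(l,k)=l+2$ and $\Phi=Id$ such that
\[
\forall n<\tilde g^{(N)}(0)\ \big(\diam x[n,n+g(n)]>\eps\big).
\]
\end{proposition}

\begin{proof}
Let $s_i:=\tilde g^{(i)}(0)$. Partition $\N$ into $J_0:=[0,s_1]$, $J_i:=(s_i,s_{i+1}]$ for $0<i<N$, and $J_N:=(s_N,\infty)$. Each interval has at least three elements. For $n\in J_i$ put $x_n:=y_i$, except that for $i<N$ the last two terms in $J_i$ are two points of $E_i$ at distance $>\eps$. Let $AF_k:=A_i$ for $k\in J_i$, and let $S(n,k)$ say that $n=\min J_i$ for some $i$.

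Then $Id$ is an approximate $F/S$-bound. For $s_i\le n<s_{i+1}$ and $i<N$, the interval $[n,n+g(n)]$ contains the last two elements of $J_i$, which gives the displayed property. To check stability, let $n=\min J_i$, $l\ge n$ and $l+2\in J_j$. If $j=i$, then $x[n,l]=\{y_i\}$. If $j>i$, then $x[n,l]\se E_i\cup\dots\cup E_{j-1}\cup\{y_j\}$ and $AF_{l+2}=A_j$, so fullness applies.
\end{proof}

\begin{remark}\label{rem-optimal}\rm
For these moduli, $\kappa=0$ and $g(n)=n+3$, we have $\Psi(L)=5(2^L-1)$ and $\tilde g^{(N)}(0)=3(2^N-1)$. Hence no number of iterations $L<N$ gives a valid bound at accuracy $\eps$.

Moreover, if $\delta(t)\le t$ for all $t$, every $(\delta,\eps)$-chain becomes a full chain for the modulus $t\mapsto\delta(t/2)$ once $A_j$ is replaced by $\{y_j,\dots,y_N\}$. Indeed, let $t:=\diam(E_i\cup\dots\cup E_{j-1}\cup\{y_j\})$. For $m>j$, \eqref{chain} gives $d(y_i,y_m)\ge\delta(t)$. Also, one of $d(y_i,y_j)$ and $\diam(E_i\cup\dots\cup E_{j-1})$ is at least $t/2$, so $d(y_i,y_j)\ge\delta(t/2)$. Thus, up to this rescaling, $L(X,\delta,\eps)$ is the optimal number of iterations in every metric space $X$.
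\end{remark}

\section{Stable sequences in Euclidean space}\label{sec-euclid}

From now on $X$ is contained in the closed unit ball $\B$ of $\R^D$, and Lebesgue measure is normalized by $\vol\B=1$. Other bounded sets are handled by rescaling the chains. If the moduli in Definition~\ref{def-KP} are of \emph{power type} $q\ge1$, i.e.\ $\sigma(k)+1\le A(k+1)^q$ for some $A$, then Lemma~\ref{lem-equiv}(i) shows that $(x_n)$ is $\delta$-stable with
\[
\delta(t)=ct^q,\qquad c:=3^{-q}/A,
\]
since only $t\le2$ matters. By Lemma~\ref{lem-equiv}(ii), every $ct^q$-stable sequence has moduli of power type $q$.

For $X=\B$, the packing number used in \cite{KP} is of order $\delta(\eps)^{-D}$. The next theorem shows that the possible gain is measured by
\[
\Lambda(\eps):=\int_\eps^1\frac{\delta(t)}{t^2}\,dt.
\]

\begin{theorem}\label{thm-euclid}
Let $D\ge2$ and assume that $\omega(t):=\delta(t)/t$ is nondecreasing and at most $1$ on $(0,2]$.
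\begin{enumerate}
\item[(i)] For $0<\eps\le1$,
\[
L(\B,\delta,\eps)\le\Big(\frac4{\delta(\eps)}\Big)^D\exp\Big(-\frac{\Lambda(\eps)}{70}\Big).
\]
\item[(ii)] If $\omega(1)\le1/(4\sqrt D)$ and $0<\eps\le1/16$, then $\B$ contains a full $(\delta,\eps)$-chain whose length $N$ satisfies
\[
N+1\ge\big(6\sqrt D\,\delta(16\eps)\big)^{-D}\exp\big(-6D^{3/2}\Lambda(\eps)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given a chain, put $f(x):=\min_{i\le N}\|x-y_i\|$ for $x\in\R^D$ and $V(s):=\vol\{f<s\}$. Let $0<t\le2$.\\

\noindent{\bf Claim 1:} Every circle of radius $2t$ contains a point $x$ with $f(x)\ge\delta(t)/2$.\\[1mm]
{\bf Proof of claim:} Otherwise the circle is covered by the open balls $O_i$ with centre $y_i$ and radius $\delta(t)/2$. For each of its points $x$ choose $i(x)$ with $x\in O_{i(x)}$. Let $\Sigma$ be a shortest closed arc joining a point where $i(\cdot)$ is minimal to one where it is maximal. Let $x$ be antipodal to the midpoint of $\Sigma$, so that $\dist(x,\Sigma)\ge2\sqrt2\,t$, and let $l:=i(x)$.

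The open sets $\bigcup_{i\le l}O_i$ and $\bigcup_{j\ge l}O_j$ cover $\Sigma$ and both meet it. As $\Sigma$ is connected, there are $i\le l\le j$ and $x'\in\Sigma\cap O_i\cap O_j$. Then $\|y_i-y_j\|<\delta(t)$. By \eqref{chain}, either $l=j$ or $\|y_l-y_i\|<t$. In both cases $\|x-x'\|<t+\delta(t)\le2t$, a contradiction.\hfill$\blacksquare$\\

\noindent{\bf Claim 2:} $\displaystyle V\Big(\frac{\delta(t)}2\Big)\ge\Big(1+\frac{\omega(t)}{16\pi}\Big)V\Big(\frac{\delta(t/2)}2\Big)$.\\[1mm]
{\bf Proof of claim:} Let $\zeta:[0,4\pi t]\to\R^D$ parametrize a circle of radius $2t$ by arc length, with $\zeta(0)=0$. If $f(x)<\delta(t)/4$, then the $1$-Lipschitz function $s\mapsto f(x+\zeta(s))$ starts below $\delta(t)/4$ and, by Claim 1, reaches $\delta(t)/2$. So it lies in $[\delta(t)/4,\delta(t)/2)$ on a set of length at least $\delta(t)/4$. Integrating over these $x$ and using Fubini's theorem and translation invariance, we get
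\[
4\pi t\,\big(V(\delta(t)/2)-V(\delta(t)/4)\big)\ge\frac{\delta(t)}4\,V(\delta(t)/4).
\]
The claim follows since $\delta(t/2)\le\delta(t)/2$.\hfill$\blacksquare$\\

Let $m\in\N$ be least with $2^m\eps\ge1$. The $y_i$ are $\delta(\eps)$-separated, so $V(\delta(\eps)/2)=(N+1)(\delta(\eps)/2)^D$. Also $V(\delta(2^m\eps)/2)\le2^D$. Apply Claim 2 with $t=2^r\eps$ for $1\le r\le m$, and use $\ln(1+a)\ge a/2$ on $[0,1]$:
\[
N+1\le\Big(\frac4{\delta(\eps)}\Big)^D\exp\Big(-\frac1{32\pi}\sum_{r=1}^m\omega(2^r\eps)\Big).
\]
This proves (i), because $\Lambda(\eps)\le\ln2\sum_{r=1}^m\omega(2^r\eps)$ and $32\pi\ln2<70$.\\

(ii) We use a Cantor set construction. Put $K:=2\sqrt D$, $t_0:=1$ and
\[
t_{r+1}:=\frac{t_r}2\,(1-K\omega(t_r))\in[t_r/4,t_r/2].
\]
Let $m$ be the last index with $t_m\ge4\eps$, so that $t_m<16\eps$. The cube of level $0$ has centre $0$ and side $1/K$. Each cube of level $r<m$ has side $t_r/K$ and is replaced by its $2^D$ corner cubes of side $t_{r+1}/K$. These have mutual distance at least $\delta(t_r)$. In each cube of level $m$ take a grid of mesh $\delta(t_m)$ with at least $(t_m/(K\delta(t_m)))^D$ points. Enumerate all grid points as $y_0,\dots,y_N$ so that the points of every cube, of any level, are consecutive. For a fixed unit vector $v$ let
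\[
E_i:=\{y_i,y_i+2\eps v\}\se\B,\qquad A_j:=\{y_j,\dots,y_N\}.
\]
Let $i<j\le j'$ and let $r\le m$ be the largest level at which $y_i$ and $y_{j'}$ share a cube. Then $\|y_i-y_{j'}\|\ge\delta(t_r)$, while $E_i\cup\dots\cup E_{j-1}\cup\{y_j\}$ has diameter at most $t_r/2+2\eps\le t_r$. So this is a full chain.

For $r\ge1$ we have $\omega(t_r)\ln2\le\int_{t_r}^{t_{r-1}}\omega(t)\,dt/t$. Hence
\[
2^mt_m=\prod_{r<m}(1-K\omega(t_r))\ge\exp\Big(-2K\sum_{r<m}\omega(t_r)\Big)\ge\exp(-1-3K\Lambda(\eps)).
\]
The assertion follows from $N+1\ge\big(2^mt_m/(K\delta(16\eps))\big)^D$.
\end{proof}

\begin{remark}\rm
For $\delta(t)=ct$ with $c\le1$, Theorems~\ref{thm-metric} and \ref{thm-euclid} give a rate with $O(\eps^{-D+c/70})$ iterations. Thus, for linear moduli and $D\ge2$, the order in \cite[Theorem~4.4]{KP} is never optimal. By (ii) and Remark~\ref{rem-optimal}, for small $c$ the exponent cannot be taken below $D-6D^{3/2}c$.

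More generally, let $\delta$ be as in (ii) with $\delta(2t)=O(\delta(t))$. Then the order $\delta(\eps)^{-D}$ is optimal if and only if $\int_0^1\delta(t)t^{-2}\,dt<\infty$. This is the case for $\delta(t)=ct^q$ with $q>1$ and small $c$. For such moduli, any gain must use a property of the representation.
\end{remark}

\section{Stable sequences w.r.t.\ approximately convex representations}\label{sec-convex}

\begin{definition}
$(AF_k)$ is \emph{approximately convex} with the nondecreasing modulus $\nu:\N\to\N$ if $\conv(AF_{\nu(k)})\se AF_k$ for all $k\in\N$.
\end{definition}

Sublevel sets of a convex function have this property with $\nu=Id$. Approximate fixed points are treated in Application~\ref{app-ne}. Let $\mathcal K$ be the family of convex subsets of $\B$.

\begin{theorem}\label{thm-convex}
Let $D\ge1$, $q\ge1$, $0<c\le1$, $\delta(t):=ct^q$ and
\[
e:=\min\Big\{1+(q-1)D,\ \frac{q(D+1)}2\Big\}=\begin{cases}1+(q-1)D&\text{if }q\le2,\\ q(D+1)/2&\text{if }q\ge2.\end{cases}
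\]
There is a constant $C$, depending only on $c,q,D$, for which the following hold.
\begin{enumerate}
\item[(i)] $L(\mathcal K,\delta,\eps)\le C\eps^{-e}$ for $0<\eps\le1$.
\item[(ii)] Let $(x_n)$ be a $\delta$-stable sequence in $X\se\B$ with moduli $\hat\chi,\hat\rho$ and approximate $F/S$-bound $\Phi$, and let $(AF_k)$ be approximately convex with modulus $\nu$. Then the conclusion of Theorem~\ref{thm-metric} holds with $\kappa:=\hat\rho(k)$, with $\nu\circ\hat\chi$ in place of $\hat\chi$, and with
\[
L:=\lfloor C(k+1)^e\rfloor.
\]
\item[(iii)] For every $e'<e$ and all sufficiently small $\eps$ there is a full $(\delta,\eps)$-chain in $\mathcal K$ of length at least $\eps^{-e'}$. Hence (ii) fails for every smaller exponent, even when all $AF_k$ are convex.
\end{enumerate}
\end{theorem}

The main step is the following lemma. For $q=1$ we use the mean width method of Manselli and Pucci \cite{MP} (see also \cite{DDDL}), together with Carath\'eodory's theorem, which plays a similar role in \cite[Lemma~3.1]{DDD}. For $q>1$ we count approximate supporting directions at all scales and compare these counts with one another.

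We will use repeatedly that if $K$ is compact and convex, $z\notin K$, and $w$ is the unit vector in the direction $z-P_Kz$, then
\begin{equation}\label{sep}
\langle w,z-y\rangle\ge\dist(z,K)\qquad(y\in K).
\end{equation}
We call $w$ the \emph{normal from $K$ to $z$}.

\begin{lemma}\label{lem-path}
Let $c>0$, $q\ge1$, $0<t\le2$ and $z_0,\dots,z_M\in\B$. Put $K_j:=\conv\{z_j,\dots,z_M\}$ and $\Delta(i,j):=\max\{t,\diam\{z_i,\dots,z_j\}\}$ for $i<j$. If
\begin{equation}\label{path}
\dist(z_i,K_j)\ge c\,\Delta(i,j)^q\qquad(0\le i<j\le M),
\end{equation}
then $M+1\le C_1t^{-1-(q-1)D}$, where $C_1$ depends only on $c,q,D$.
\end{lemma}

\begin{proof}
{\bf The case $q=1$.} Fix $i<M$. For $j>i$ let $v_j:=(z_i-z_j)/\|z_i-z_j\|$ and let $u_j$ be the normal from $K_j$ to $z_i$. By \eqref{sep} and \eqref{path}, $\langle u_j,v_j\rangle\ge c$ and $\langle u_j,v_m\rangle\ge0$ for $m>j$.

Let $w$ be the point of least norm in $\conv\{v_j:j>i\}$. Write it as a convex combination $\sum_{a=1}^s\lambda_av_{j_a}$ with $s\le D+1$ and $j_1<\dots<j_s$. Pairing with $u_{j_a}$ gives $c\lambda_a\le\|w\|+\sum_{b<a}\lambda_b$. By induction,
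\[
\|w\|+\sum_{b\le a}\lambda_b\le(1+1/c)^a\|w\|,
\]
and so $\|w\|\ge\theta:=(1+1/c)^{-D-1}$. Since $\langle w,v_j\rangle\ge\|w\|^2$, every $u$ within distance $\theta/2$ of $w/\|w\|$ satisfies
\[
\langle u,z_i-z_j\rangle\ge\frac\theta2\|z_i-z_j\|\ge\frac{\theta ct}2\qquad(j>i).
\]
Let $h_i(u):=\max_{j\ge i}\langle u,z_j\rangle$. We have shown that the nonnegative function $h_i-h_{i+1}$ has integral at least $(\theta/2)^{D+1}ct$ over $2\B$. As $h_0-h_M\le4$ on $2\B$, summation over $i$ yields $M(\theta/2)^{D+1}ct\le4\cdot2^D$.\\

\noindent{\bf The case $q>1$.} We may assume $c\le2^{-q}$. Put $\Delta(i,i):=0$. Then $\Delta(i,j)$ grows with the interval $[i,j]$, and $\Delta(i,m)\le\Delta(i,j)+\Delta(j,m)$ for $i\le j\le m$. Define
\[
t_r:=2^rt,\qquad\delta_r:=ct_r^q,\qquad\theta_r:=\tau\,\frac{\delta_r}{t_r},\qquad\text{where }\ \tau:=\frac{1-2^{1-q}}{48\cdot2^D},
\]
and let $R\ge1$ be least with $t_R>2$.

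We construct nested partitions of $Z_0:=\{0,\dots,M\}$ into intervals. The set $Z_{r+1}\se Z_r$ starts with $0$, and the element following $a$ is the first $a'>a$ in $Z_r$ with $\Delta(a,a')\ge t_{r+1}$, if there is one. The \emph{blocks of level $r$} are the intervals partitioning $Z_0$ whose first elements form $Z_r$. There is a single block of level $R$. Moreover,
\begin{equation}\label{blocks}
\begin{array}{ll}
\Delta(a,a')\ge t_r&\text{for }a<a'\text{ in }Z_r,\\[1mm]
\Delta(\min J,i)\le2t_r&\text{for }i\text{ in a block }J\text{ of level }r.
\end{array}
\end{equation}
The second inequality follows by induction, since $t_{r+1}+2t_r=2t_{r+1}$.

The \emph{tail} $T(J)$ of a block $J$ is the union of all later blocks of the same level except the one immediately after $J$. For $J$ of level $r$ and $\eta\ge0$ put $h_J(u):=\max_{i\in J}\langle u,z_i\rangle$ and
\[
U_J(\eta):=\big\{u\in\R^D:\ \forall m\in T(J)\ \big(h_J(u)\ge\langle u,z_m\rangle-\theta_r\Delta(\min J,m)+\eta\big)\big\}.
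\]
(A block is always considered together with its level.) If $J\se J'$ and $J'$ has level $s\ge r$, then $h_{J'}\ge h_J$, $T(J')\se T(J)$, $\min J'\le\min J$ and $\theta_s\ge\theta_r$. Hence
\begin{equation}\label{nested}
U_J(\eta)\se U_{J'}(0).
\end{equation}
Let $n_r(u)$ be the number of blocks $J$ of level $r$ with $u\in U_J(0)$, and $n_r^+(u)$ the number with $u\in U_J(\delta_r)$. Put $V_r:=\int_\B n_r$. Since $u\in U_J(0)$ implies $u/2\in U_J(0)$, we have
\begin{equation}\label{double}
\int_{2\B}n_r\le2^DV_r.
\end{equation}

\noindent{\bf Claim 1:} $V_r\le\int_{2\B}n_r^+$.\\[1mm]
{\bf Proof of claim:} It suffices to show that $\vol(U_J(0)\cap\B)\le\vol(U_J(\delta_r)\cap2\B)$ for each block $J$ of level $r$. This is trivial if $T(J)=\emptyset$. Otherwise let $a'<a''$ be the first elements of the next two blocks, and let $K:=K_{a''}$. For $i\in J$, \eqref{path} and \eqref{blocks} give
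\[
d_i:=\dist(z_i,K)\ge c\,\Delta(a',a'')^q\ge\delta_r.
\]
Let $w_i$ be the normal from $K$ to $z_i$. Let $i(u)$ be the least $i\in J$ with $h_J(u)=\langle u,z_i\rangle$, and define $\Theta(u):=u+w_{i(u)}$. By \eqref{sep}, $\Theta$ maps $U_J(0)\cap\B$ into $U_J(\delta_r)\cap2\B$. It is a translation on each of finitely many Borel sets, so it remains to show that it is injective.

Let $u+w_i=v+w_j$ with $i=i(u)$ and $j=i(v)$. Maximality gives $\langle u-v,z_i-z_j\rangle\ge0$. Therefore
\[
0\ge\langle w_i-w_j,z_i-z_j\rangle=\langle w_i-w_j,P_Kz_i-P_Kz_j\rangle+(d_i+d_j)(1-\langle w_i,w_j\rangle).
\]
Both terms on the right are nonnegative, the first by the variational characterization of $P_K$. Hence $w_i=w_j$ and $u=v$.\hfill$\blacksquare$\\

\noindent{\bf Claim 2:} For $r<R$ and $u\in2\B$,
\[
\delta_rn_r^+(u)\le10+24\,\theta_r\sum_{s=r}^{R-1}t_sn_s(u).
\]
{\bf Proof of claim:} Assume $n_r^+(u)>0$. Among the blocks counted by $n_r^+(u)$ take the first, the third, and so on. Call them $J_1,\dots,J_p$ and let $a_i:=\min J_i$. Then $n_r^+(u)\le2p$ and $J_{i+1}\se T(J_i)$. For $m\in J_{i+1}$, \eqref{blocks} gives $\Delta(a_i,m)\le\Delta(a_i,a_{i+1})+2t_r\le3\Delta(a_i,a_{i+1})$. Thus
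\[
h_{J_i}(u)-h_{J_{i+1}}(u)\ge\delta_r-3\theta_r\Delta(a_i,a_{i+1}).
\]
Summing, and using $|h_J(u)|\le2$, we obtain
\[
(p-1)\delta_r\le4+3\theta_r\sum_{i<p}\Delta(a_i,a_{i+1}).
\]
For $i<p$ let $s(i)\in[r,R-1]$ be the largest level at which $a_i$ and $a_{i+1}$ lie in different blocks. They share a block at the next level, so $\Delta(a_i,a_{i+1})\le4t_{s(i)}$. By \eqref{nested}, the block of level $s(i)$ containing $a_i$ is counted by $n_{s(i)}(u)$. This block determines $i$, because $a_i$ is the last of $a_1,\dots,a_p$ in it. So at most $n_s(u)$ indices $i$ have $s(i)=s$, and
\[
\sum_{i<p}\Delta(a_i,a_{i+1})\le4\sum_{s=r}^{R-1}t_sn_s(u).
\]
As $\delta_r\le1$, the claim follows.\hfill$\blacksquare$\\

Let $W:=\max_{r<R}\delta_rV_r$, which is finite. Note that $\theta_rt_s=\tau\,2^{(1-q)(s-r)}\delta_s$. The two claims and \eqref{double} give
\[
W\le2^D\Big(10+\frac{24\,\tau}{1-2^{1-q}}\,W\Big)=10\cdot2^D+\frac W2.
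\]
So $\delta_0V_0\le20\cdot2^D$.

Finally, the blocks of level $0$ are the singletons. For $i<M$, let $w$ be the normal from $K_{i+1}$ to $z_i$. By \eqref{sep} and $\|z_i-z_m\|\le\Delta(i,m)$, the set $U_{\{i\}}(0)$ contains the cylinder
\[
\{aw+v:\ 0\le a\le1/2,\ v\perp w,\ \|v\|\le\theta_0\}.
\]
This cylinder lies in $\B$ because $\theta_0\le1/2$, and its volume is $c_D\theta_0^{D-1}$ with $c_D>0$ depending only on $D$. Also $U_{\{M\}}(0)=\R^D$. Hence $(M+1)\,c_D\,\delta_0\theta_0^{D-1}\le20\cdot2^D$. Since $\delta_0\theta_0^{D-1}=\tau^{D-1}c^Dt^{1+(q-1)D}$, the lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-convex}]
(i) Consider a $(\delta,\eps)$-chain of length $N$ in $\mathcal K$. Constants in $O(\cdot)$ depend only on $c,q,D$.\\

\noindent{\bf Claim 1:} $N=O(\eps^{-q(D+1)/2})$.\\[1mm]
{\bf Proof of claim:} We pass to outer parallel bodies, a standard device in the approximation of convex sets \cite{Dudley}. For $i<N$ let $w_i$ be the normal from $\conv\{y_{i+1},\dots,y_N\}$ to $y_i$. By \eqref{chain} and \eqref{sep}, the cap
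\[
\{y_i+v:\ v\in\B,\ \langle v,w_i\rangle>1-\delta(\eps)\}
\]
misses $y_j+\B$ for all $j>i$. So these $N$ caps are disjoint subsets of $2\B$. Each contains an open cone of height $\delta(\eps)$ and base radius $\sqrt{\delta(\eps)}$. Comparing volumes gives $N=O(\delta(\eps)^{-(D+1)/2})$.\hfill$\blacksquare$\\

\noindent{\bf Claim 2:} $N=O(\eps^{-1-(q-1)D})$.\\[1mm]
{\bf Proof of claim:} Unlike \eqref{path}, condition \eqref{chain} does not involve the last step from $y_{j-1}$ to $y_j$, so we pass to subsequences. For $1\le j\le N$ let $s_j:=\max\{\eps,\|y_j-y_{j-1}\|\}\in[\eps,2]$. Call $j\in[2,N]$ \emph{good} if $s_j\le2s_{j-1}$. For $r\in\N$ let $Y_r$ be the set of good $j$ with $s_{j-1}\ge2^r\eps$. It is empty if $2^r\eps>2$.

Let $1\le m\le N$. If $j$ is the first good index after $m$, then $j\in Y_r$ for $r:=j-1-m$, and the pair $(r,j)$ determines $m$. If there is no good index after $m$, then $2\ge s_N\ge2^{N-m}\eps$. Hence
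\[
N\le1+\log_2(2/\eps)+\sum_{r\in\N}|Y_r|.
\]
Let $i<j$ be elements of $Y_r$ of the same parity, and put $a:=\diam(E_i\cup\dots\cup E_{j-1})$. As $i\le j-2$, we have $a\ge s_{j-1}\ge2^r\eps$ and $\diam\{y_i,\dots,y_j\}\le a+s_j\le3a$. By \eqref{chain},
\[
\dist(y_i,A_j)\ge3^{-q}c\,\max\big\{2^r\eps,\diam\{y_i,\dots,y_j\}\big\}^q.
\]
Since $A_j\supseteq\conv\{y_j,\dots,y_N\}$, Lemma~\ref{lem-path} applies to each parity class of $Y_r$, with $t:=2^r\eps$ and the constant $3^{-q}c$. So $|Y_r|=O((2^r\eps)^{-1-(q-1)D})$, and we sum over $r$.\hfill$\blacksquare$\\

(ii) Regard $(x_n)$ as a sequence in $\B$ and replace $AF_k$ by $\conv(AF_k)\in\mathcal K$. This is again a representation of $F$, and $\Phi$ is still an approximate $F/S$-bound. The sequence is $\delta$-stable for it with moduli $\nu\circ\hat\chi$ and $\hat\rho$. Now apply (i) and Theorem~\ref{thm-metric}.\\

(iii) The last sentence follows from the first by Proposition~\ref{prop-converse} and Remark~\ref{rem-optimal}. Fix a unit vector $v$. In both constructions below, $A_j:=\conv\{y_j,\dots,y_N\}$. For $q=1$ it suffices to take $N:=\lfloor1/(2\eps)\rfloor$, $y_i:=2\eps iv$ and $E_i:=\{y_i,y_{i+1}\}$.

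Let $q>1$. Multiplication by $s\in(0,1]$ turns a full $(c_0t^q,\eps)$-chain into a full $(c_0s^{1-q}t^q,s\eps)$-chain, and $c_0s^{1-q}\ge c$ for small $s$. So it is enough to prove the assertion with $c$ replaced by some $c_0>0$, which may depend on $e'$.

We place points on a stack of paraboloids and repeat this pattern inside a small cap at each point. Let $b:=\min\{q,2\}$. For small $\lambda>0$ put
\[
\mu:=\lambda^{b-1}\ge\lambda,\qquad m_1:=\Big\lfloor\frac1{60\lambda\mu}\Big\rfloor,\qquad m_2:=\Big\lfloor\frac1{60D\mu}\Big\rfloor,
\]
where $\lambda$ is so small that $m_1,m_2\ge2$. A \emph{digit} is a pair $(j,a)$ with $j\in\{0,\dots,m_1-1\}$ and $a\in\{0,\dots,m_2-1\}^{D-1}$. Digits are ordered lexicographically, with $j$ first. Their number $Q:=m_1m_2^{D-1}$ satisfies
\[
\lim_{\lambda\to0}\ \frac qb\cdot\frac{\ln Q}{\ln(1/\lambda)}=\frac qb\,\big(1+(b-1)D\big)=e.
\]
Fix $\lambda$ such that $e'':=\frac qb\cdot\frac{\ln Q}{\ln(1/\lambda)}>e'$.

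Let $\Omega$ be the set of triples $z=(\xi,\eta,p)\in\R^{D-1}\times\R\times\R^{D-1}$ with $\|\xi\|,|\eta|,\|p\|\le1/20$. A triple stands for the point $(\xi,\eta)\in\R^D$ together with the direction $(p,1)$. Define
\[
\Gamma(z,z'):=\langle p,\xi-\xi'\rangle+\eta-\eta',
\]
so that $|\Gamma|\le0.105$ on $\Omega^2$, and
\[
T_{(j,a)}(z):=\Big(\lambda(\xi+a),\ \lambda\mu\big(\eta-\langle a,\xi\rangle-\tfrac12\|a\|^2-j\big),\ \mu(p+a)\Big).
\]
Since $\|a\|+1\le Dm_2$, the first and third components have norm at most $1/60$. The second has absolute value at most $\lambda\mu((Dm_2)^2+m_1)\le1/3600+1/60$. So $T_{(j,a)}$ maps $\Omega$ into itself. Expanding gives
\[
\Gamma\big(T_{(j,a)}z,T_{(j',a')}z'\big)=\lambda^b\Big(\Gamma(z,z')+\langle p-\xi',a-a'\rangle+\tfrac12\|a-a'\|^2+j'-j\Big).
\]
For equal digits this is $\lambda^b\Gamma(z,z')$. For $(j,a)<(j',a')$ it is at least $\lambda^b/4$. Indeed, either $a=a'$ and $j'-j\ge1$, or $\|a-a'\|\ge1$ and $j'\ge j$, in which case the bracket is at least $\frac12-\frac1{10}-0.105$.

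Given a small $\eps$, let $m\ge1$ be maximal with $\lambda^{bm}\ge\eps^q$. List the words $w_1\dots w_m$ of $m$ digits in lexicographic order, with indices $0,\dots,N:=Q^m-1$. For the word with index $i$ put
\[
(\xi_i,\eta_i,p_i):=T_{w_1}\circ\dots\circ T_{w_m}(0),\qquad y_i:=(\xi_i,\eta_i),\qquad E_i:=\{y_i,y_i+2\eps v\}\se\B.
\]
Let $i<j$, and let $\ell$ be the first position at which the corresponding words differ. For $j'\ge j$, the words with indices $i$ and $j'$ first differ at a position $\le\ell$. The formula for $\Gamma$ therefore gives $\langle(p_i,1),y_i-y_{j'}\rangle\ge\lambda^{b\ell}/4$. As $\|(p_i,1)\|\le2$, we get
\[
\dist(y_i,A_j)\ge\lambda^{b\ell}/8.
\]
All words with indices in $[i,j]$ share their first $\ell-1$ digits. Any two of the corresponding triples thus satisfy $\|\xi-\xi'\|\le\lambda^{\ell-1}/10$ and $|\Gamma|\le0.105\,\lambda^{b(\ell-1)}$, and hence $|\eta-\eta'|\le0.11\,\lambda^{\ell-1}$. It follows that
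\[
\diam(E_i\cup\dots\cup E_{j-1}\cup\{y_j\})\le\frac{\lambda^{\ell-1}}4+2\eps\le\max\{\lambda^{\ell-1},4\eps\}.
\]
Since $q\ge b$ and $\eps^q\le\lambda^{b\ell}$, the $q$-th power of the right-hand side is at most $\max\{\lambda^{-b},4^q\}\lambda^{b\ell}$. So we have a full $(c_0t^q,\eps)$-chain with $c_0:=\min\{\lambda^b,4^{-q}\}/8$. By the maximality of $m$, its length satisfies $N+1=Q^m\ge\eps^{-e''}/Q$. Hence $N\ge\eps^{-e'}$ for small $\eps$.
\end{proof}

\begin{application}\label{app-ne}\rm
Let $X\se\B$ be convex, let $T:X\to X$ be nonexpansive with a fixed point, and let $AF_k:=\{x\in X:\|x-Tx\|\le\frac1{k+1}\}$. If $x=\sum_i\lambda_ip_i$ is a convex combination of points with $\|p_i-Tp_i\|\le\eta\le1$, then $\|p_i-Tx\|\le\eta+\|p_i-x\|$ and so
\[
\|x-Tx\|^2=\sum_i\lambda_i\big(\|p_i-Tx\|^2-\|p_i-x\|^2\big)\le\eta^2+4\eta\le5\eta.
\]
By this well-known estimate, the representation is approximately convex with $\nu(k):=5(k+1)^2$.

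Consider any sequence with an approximate $F/S$-bound which satisfies Definition~\ref{def-KP} with $G(a)=Ka$ for some $K\ge1$, $H=Id$ and $\rho(r)=O(r)$. Its moduli have power type $1$. Theorem~\ref{thm-convex} gives a rate of metastability with $O(k)$ iterations, where \cite[Theorem~4.4]{KP} needs order $k^D$ for $X=\B$. Distances to solutions may increase here by the factor $K$, and the inequality is required only locally and at times satisfying $S$.
\end{application}

\begin{application}\rm
Let $(x_n)$ be generated by Dykstra's algorithm for finitely many closed convex sets $C_i\se\R^D$ with a common point $z$. Let $X:=\overline B(z,b)$ for a positive integer $b\ge\|x_0-z\|$. By \cite[Application~3.6 and Example~4.3]{KP}, for a suitable $S$ the sequence has an approximate $F/S$-bound and satisfies Definition~\ref{def-KP} with
\[
AF_k=\Big\{x\in X:\max_i\dist(x,C_i)\le\frac1{k+1}\Big\},\qquad G(a)=H(a)=a^2
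\]
and $\rho(r)=4(2b+1)(r+1)-1$. With $\alpha_G(k):=\lceil\sqrt k\,\rceil$ and $\beta_H(k):=k^2+2k$, the moduli have power type $2$, and each $AF_k$ is convex. So the function which is iterated order $k^{2D}$ times in \cite{KP} need only be iterated $O(k^{D+1})$ times. By Theorem~\ref{thm-convex}(iii), no smaller exponent follows from convexity and the power type of the moduli alone. A dimension-free rate, such as that of Pinto \cite[Theorem~3.11]{Pinto}, must therefore use further properties of the algorithm.
\end{application}

\end{document}
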